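# THE ASYMPTOTIC STEERING CAPACITY OF REWARD-PRESERVING FEATURE INTERFACES FOR LINUCB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An upstream leader supplies the features of a prescribed LinUCB follower and must keep the follower's linear reward model exactly correct. We determine how far such a leader can steer when it may append reward-irrelevant coordinates. The follower uses the standard confidence radius for the exposed dimension $D$, with noise scale $\sigma>0$ and ridge $\lambda$. The raw dimension and number of actions are fixed, the horizon $H$ grows, and $D\to\infty$ with $D\le\sqrt H$. The answer is governed by $\mathcal C=\sigma D\ln(1+H/(D\lambda))$. Under any such interface, the squared reward gaps of the played actions sum to at most $(1+o(1))\mathcal C^2$ in expectation. Conversely, on every instance, a leader who observes actions and rewards can induce any target sequence whose squared gaps sum to at most $(1-\eta)\mathcal C^2$, for fixed $\eta>0$, on all but $o(H)$ rounds. Suppose next that the leader maximizes reward plus $w$ times a known platform value in $[0,1]$, for a fixed $w$ no larger than the reward range. Its worst-case regret drops from linear to $O(\sqrt H\ln H)$ at $D\sim2w\sqrt H/(\sigma\ln H)$. Finally, for long effective horizons, a closed-form interface fixed before deployment, with any slowly growing number of extra coordinates, comes arbitrarily close to or exceeds the reward plus platform value of the best coordinate-wise rescaling. It needs no training and keeps the follower's $\widetilde O(\sqrt H)$ regret.

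## 1 INTRODUCTION

The component that prepares features for a bandit learner often has a goal of its own. It may care about quality net of cost, while the learner sees only quality. Anonymous (2027) asks whether such a *leader* can pursue its goal through the features alone, with the reward task and algorithm of the *follower* left intact. That work rescales coordinates, trains the scales over repeated deployments, and proves convergence to stationarity. Its experiments also report an *Oracle*, which maximizes the leader's objective directly. Stationarity leaves the basic questions open. Which behaviors can an interface induce? What is the best interface worth? Can any interface reach the Oracle?

We answer these questions asymptotically for *reward-preserving* interfaces. These are all the interfaces under which the follower's assumptions hold: features are bounded, and mean rewards are exactly linear in a fixed bounded parameter. The class contains the rescalings of Anonymous (2027). Unlike that work, we also allow coordinates whose true coefficient is zero. Our sharpest constructions use feedback from the current deployment, and we treat interfaces fixed in advance separately.

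An irrelevant coordinate matters because it enlarges an action's exploration bonus, so it works like a subsidy. With confidence radius $\beta$, a subsidy $b$ adds about $b^2/\beta^2$ to the log-determinant of the follower's design matrix. Bounded features in dimension $D$ supply $\Gamma=D\ln(1+H/(D\lambda))$ units of log-determinant, and the standard radius has $\beta^2\approx\sigma^2\Gamma$. This suggests a budget of $(\sigma\Gamma)^2$ for the sum of squared subsidies.

We prove that this budget is exact to first order. Estimation error cannot finance a larger budget, and nearly all of it can be spent on any instance, on actions of the leader's choice. Spending it takes care: the follower fits noise to the added coordinates, these coordinates interact with the real ones, and their norm is limited.

**Contributions.** Fix the raw dimension and the number of actions. Let $D\to\infty$ with $D\le\sqrt H$, unless another width is stated.

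- We identify the action sequences that an interface can induce, up to $o(H)$ rounds. They are those whose vector of reward gaps has Euclidean norm at most $(1+o(1))\sigma\Gamma$ (Theorems 1 and 2). On each instance, the globally optimal leader value is then given by a knapsack problem (Corollary 1).
- We locate the dimension at which the Oracle becomes attainable, including its leading constant (Theorem 3). Above it, a leader who observes feedback but does not know the reward parameter has Oracle regret $O(\sqrt H\ln H)$. Below it, even a fully informed leader fails on some instance.
- We give closed-form interfaces that use no feedback (Theorem 4). One reaches any fixed relative accuracy within a constant factor of the critical dimension. Another has Oracle regret $O(\sqrt H\ln H)$ with a width linear in $H$. The first also matches the global optimum of the rescaling problem to any fixed accuracy, for reward-plus-value objectives and long effective horizons (Corollary 2).

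## 2 RELATED WORK

**Steering through features.** Anonymous (2027) introduces our follower and the leader's objective. Lu et al. (2023) introduce the idea of influencing a learner by appending reward-irrelevant messages. They demonstrate it experimentally for deep reinforcement learning, and prove that it affects neither uniformly initialized tabular learners nor the limiting return of convergent learners. The attraction of exploration bonuses to irrelevant novelty is known as the noisy-TV problem (Burda et al., 2019). We quantify the control that this channel gives over LinUCB, with matching upper and lower bounds.

**Attacks and incentives.** Attacks on contextual bandits alter rewards or misreport contexts (Ma et al., 2018; Garcelon et al., 2020; Kleine Buening et al., 2024). Other leaders offer payments (Zhang et al., 2023; Scheid et al., 2024) or shape the payoffs seen by a UCB follower (Kocabay et al., 2026). In our model the rewards are untouched, and the follower's confidence sets remain valid.

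**The behavior of LinUCB.** Bounds on the sum of squared gaps are classical (Dani et al., 2008; Abbasi-Yadkori et al., 2011). They have the order of Theorem 1 and a larger constant. We obtain the sharp constant from a recursive least-squares identity of the kind used by Lai & Wei (1982). Li et al. (2019) show that the elliptical potential lemma is tight, and our geometrically growing coordinates follow the idea of their construction. Xu (2026, Corollary E.3) gives one instance with dimension equal to the horizon on which LinUCB has linear regret. Liu et al. (2026) find the limiting allocation of LinUCB for fixed features and small gaps. We fix an arbitrary reward task and describe the behaviors that its correct representations can produce.

## 3 PROBLEM FORMULATION

**Deployments.** An *instance* consists of a parameter $\theta\in\mathbb R^d$ with $\|\theta\|\le S$, contexts $x_1,\dots,x_H$, and raw features with $\|\phi(x_t,a)\|\le1$ for $a\in[K]$, where $K\ge2$. Random exogenous instances are handled by conditioning. Write
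$$\mu_t(a)=\langle\theta,\phi(x_t,a)\rangle,\qquad \Delta_t(a)=\max_{a'}\mu_t(a')-\mu_t(a)\in[0,2S].$$
The follower plays $a_t$ and observes $Y_t=\mu_t(a_t)+\varepsilon_t$.

**Assumption 1 (Noise).** *Given the instance, the past and $a_t$, the noise $\varepsilon_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma>0$.*

**Interfaces.** Fix $\alpha\in(0,1)$. An interface of *width* $D$ shows vectors $z_t(a)\in\mathbb R^D$ before $a_t$ is drawn. It is *reward-preserving* if there is a nonrandom $\psi^\star$ such that, almost surely and for all $t$ and $a$,
$$\|z_t(a)\|\le1,\qquad\|\psi^\star\|\le S/\alpha,\qquad\langle\psi^\star,z_t(a)\rangle=\mu_t(a).\tag{1}$$
Rescalings $z=v\odot\phi$ with $v\in[\alpha,1]^d$ are examples of width $d$.

Our impossibility results let the interface depend on the history and on the entire instance. Our constructions are of two kinds. An *adaptive* interface uses the current context and the past contexts, actions and rewards. A *committed* interface is a function of $(t,x_t,a)$ fixed before deployment. Neither has access to $\theta$. Both know $H$ and the follower's constants.

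**Follower.** The follower is that of Anonymous (2027), run in dimension $D$. With $z_s=z_s(a_s)$, it computes
$$V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad\widehat\psi_t=V_t^{-1}\sum_{s<t}z_sY_s,\qquad q_t(a)=\langle\widehat\psi_t,z_t(a)\rangle+\beta_t\|z_t(a)\|_{V_t^{-1}},$$
where, for some $\delta_0\in(0,1)$,
$$\beta_t=\frac{\sqrt\lambda S}{\alpha}+\sigma\sqrt{2\ln\frac{t(t+1)}{\delta_0}+D\ln\Big(1+\frac{t-1}{D\lambda}\Big)}.\tag{2}$$
It draws $a_t$ with probability proportional to $\exp(q_t(a)/\tau_t)$, where $\tau_t=\tau_0/\sqrt t$. We allow $\tau_0=0$, which means ordinary LinUCB with uniform tie-breaking.

**Leader objectives.** For mean utilities $u_t(a)$, the leader's value is $J=\mathbb E\sum_t\omega_tu_t(a_t)$. The weights are nonnegative, sum to one, and satisfy $\omega_t\le W/H$ for a constant $W$. Uniform weights qualify. So do normalized geometric weights with discount $\gamma$ when $H(1-\gamma)$ is bounded.

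We also consider a known platform value $c_t(a)=c(x_t,a)\in[0,1]$ with weight $w\in(0,2S]$. The *Oracle regret* is
$$\mathrm{Reg}^O=\mathbb E\sum_{t=1}^H\Big[\max_af_t(a)-f_t(a_t)\Big],\qquad f_t=\mu_t+wc_t.$$
The Oracle of Anonymous (2027) corresponds to $w=1$.

**Assumption 2 (Asymptotic regime).** *The constants $d,K,S,\sigma,\alpha,\lambda,\delta_0,\tau_0,W$ are fixed. The horizon $H$ tends to infinity, and $D=D(H)\to\infty$ with $D\le\sqrt H$.*

Both assumptions hold throughout, except where another width is stated. All asymptotic bounds are uniform over instances, utilities and targets. Define
$$L=\ln\Big(1+\frac H{D\lambda}\Big),\qquad\Gamma=DL,\qquad\mathcal C=\sigma\Gamma,\qquad k=D-d,\qquad t_0=\lceil\sqrt H\rceil,\qquad t_1=\lceil H/L^2\rceil.$$
We call $\mathcal C$ the *steering capacity*.

## 4 THE PADDING METHOD

All our interfaces have the form
$$z_t(a)=\big(p_t(a),g_t(a)\big),\qquad p_t(a)=\alpha\phi(x_t,a),\qquad g_t(a)\in\mathbb R^k.$$
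They satisfy (1) with $\psi^\star=(\theta/\alpha,0)$ whenever the *padding* obeys $\|g_t(a)\|^2\le1-\alpha^2$. Partition the design matrix accordingly:
$$V_t=\begin{pmatrix}A_t&C_t\\C_t^\top&B_t\end{pmatrix}.$$
A ridge regression on the first block alone would have prediction and radius
$$\widehat\mu_t(a)=p_t(a)^\top A_t^{-1}\sum_{s<t}p_s(a_s)Y_s,\qquad r_t(a)=\|p_t(a)\|_{A_t^{-1}}.$$

### 4.1 Programming the Bonus

Algorithm 1 lets the leader enlarge each radius by a requested amount without changing any prediction.

**Algorithm 1: Adaptive padding in round $t$**

*Input:* requests $s_t(a)\ge0$ for $a\in[K]$.

1. Set $M_t=A_t^{-1}C_t$ and $Z_t=B_t-C_t^\top A_t^{-1}C_t$.
2. Take the plane spanned by orthogonal eigenvectors for the two smallest eigenvalues of $Z_t$. In it, choose $\xi_t$ orthogonal to the padding block of $\widehat\psi_t$, with $\|\xi_t\|_{Z_t^{-1}}=1$.
3. For each $a$, set $h_t(a)=\pm s_t(a)\xi_t$, choosing the sign so that $p_t(a)^\top A_t^{-1}M_th_t(a)\le0$.
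4. Expose $g_t(a)=M_t^\top p_t(a)+h_t(a)$.

Step 2 avoids the fitted noise and uses the least depleted directions. Step 4 cancels the interaction with the real features. Step 3 keeps that correction small.

**Proposition 1 (Programmable bonus).** *Fix $\eta\in(0,1)$. Suppose the requests are chosen online and always satisfy*
$$\sum_t\max_as_t(a)^2\le(1-\eta)\Gamma,\qquad\max_{t,a}s_t(a)^2=O(DL^2/H).$$
*Then for large $H$, Algorithm 1 is reward-preserving and the follower's scores are exactly*
$$q_t(a)=\widehat\mu_t(a)+\beta_t\sqrt{r_t(a)^2+s_t(a)^2}.\tag{3}$$

When $r_t(a)$ is small, the request acts as a subsidy $\beta_ts_t(a)$. To promote the platform value, we will offer every action a common base subsidy plus $wc_t(a)$. The base turns the follower's remaining bonus into a term quadratic in $r_t(a)$. This is why learning stays efficient even when $\beta_t$ is very large.

### 4.2 Padding without Feedback

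A committed leader cannot compute $Z_t$. It can instead cycle through the padding coordinates and amplify each at a predetermined rate. Fix $\eta\in(0,1/4]$ and let $j_0=\eta\sqrt{\Gamma/H}$. Use $g_t=0$ for $t\le t_1$. For $t=t_1+nk+i$ with $n\ge0$ and $i\in[k]$, use
$$g_t(a)=\sqrt\lambda\,j_0(1+j_0^2)^{n/2}\big(1+\eta c_t(a)\big)\mathbf e_i.\tag{4}$$
All actions deplete coordinate $i$ at nearly the same rate. The leader therefore knows its state approximately without seeing the actions.

With one coordinate for each round and action, so that $D=d+KH$, we use
$$g_t(a)=\Big(\alpha\sqrt{1-\alpha^2}+\mathbf 1\{t>t_0\}\frac{\sqrt\lambda\,wc_t(a)}{\beta_t}\Big)\mathbf e_{(t,a)}.\tag{5}$$

## 5 THEORETICAL GUARANTEES

**Which behaviors can be induced.** The first two theorems match on every instance.

**Theorem 1 (Capacity bound).** *Every reward-preserving interface of width at most $D$ satisfies*
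$$\mathbb E\sum_{t=1}^H\Delta_t(a_t)^2\le(1+o(1))\,\mathcal C^2.$$
*For interfaces of width $d$, the left side is $O(\ln^2H)$.*

**Theorem 2 (The capacity is attained).** *Fix $\eta\in(0,1)$. There is an adaptive reward-preserving interface of width $D$ that receives a target $a_t^\circ$ before each round and has the following property. If the targets, which may be chosen online, satisfy*
$$\sum_{t=1}^H\Delta_t(a_t^\circ)^2\le(1-\eta)\,\mathcal C^2$$
*almost surely, then $\mathbb E\,\#\{t:a_t\ne a_t^\circ\}=o(H)$.*

**Corollary 1 (Global leader value).** *For every instance and all utilities $u_t(a)\in[0,1]$,*
$$\sup J=\max\Big\{\sum_t\omega_tu_t(a_t):(a_t)\in[K]^H,\ \sum_t\Delta_t(a_t)^2\le\mathcal C^2\Big\}+o(1).$$
*The supremum is over reward-preserving interfaces of width $D$, which may depend on the instance.*

The geometry of the raw features, the softmax temperature and the constant $\alpha$ do not appear in the leading term. Overriding a gap $\Delta$ costs $\Delta^2$, and the budget is $\mathcal C^2$.

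**When the Oracle is attainable.** Let $w=w(H)\in(0,2S]$, and suppose that
$$\frac{\mathcal C}{w\sqrt H}\longrightarrow\kappa\in(0,\infty).\tag{6}$$

**Theorem 3 (Sharp threshold).** *Assume (6).*

*(a) If $\kappa>1$, one adaptive reward-preserving interface of width $D$ achieves, on every instance and for large $H$,*
$$\mathrm{Reg}^O\le\Big(7+\frac2\lambda\Big)\frac\kappa{\kappa-1}\,\sigma d\sqrt H\ln H.$$

*(b) If $\kappa<1$, there are an instance and a platform value for which every reward-preserving interface of width at most $D$ has*
$$\mathrm{Reg}^O\ge\Big(\frac{(1-\kappa)^2}2-o(1)\Big)wH.$$

For constant $w$ we have $L\sim\frac12\ln H$, so the threshold is
$$D^\star=\frac{2w\sqrt H}{\sigma\ln H}.$$
At width $0.99D^\star$ the worst-case Oracle regret is linear. At width $1.01D^\star$ it has the order of the usual LinUCB bound in dimension $d$, as if the leader chose the actions itself. At this width the follower's own regret bound is linear, so it no longer protects the follower.

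**Committed interfaces.** Feedback is not needed if the leader can afford more coordinates.

**Theorem 4 (Steering without feedback).** *For large $H$, the following interfaces are reward-preserving and satisfy the stated bounds on every instance.*

*(a) Assume (6) with $\kappa\ge16$. Interface (4) with $\eta=\kappa^{-1/2}$ has $\mathrm{Reg}^O\le5\eta wH$.*

*(b) Let $D=d+KH$. Interface (5) has $\mathrm{Reg}^O=O(\sqrt H\ln H)$. This holds for any deterministic radius with $\beta_t=\Theta(\sqrt t)$ on $t_0<t\le H$, which includes (2).*

Part (b) applies within the original class of Anonymous (2027). Suppose that the raw features are $(\alpha\phi(x_t,a),\sqrt{1-\alpha^2}\,\mathbf e_{(t,a)})$, so they already contain irrelevant request–item identifiers, and that $c$ depends only on the item. Then (5) is a single rescaling $v\in[\alpha,1]^D$ chosen before deployment.

**Keeping the follower's guarantee.** A small amount of padding can replace the search over rescalings.

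**Corollary 2 (Matching the best rescaling without training).** *Let $u_t=\mu_t+c_t$, fix $\eta\in(0,1/4]$, and let $D\to\infty$ with $D=o(\sqrt H/\ln H)$. For large $H$ and on every instance, the committed interface (4) has follower regret $O(D\sqrt H\ln H)$ and leader value*
$$J\ge\max_{v\in[\alpha,1]^d}J(v)-6W\eta,$$
*where $J(v)$ is the value of the rescaling $v$. The same comparison holds against any action process with expected follower regret $o(D\sqrt H\ln H)$.*

For example, $D=d+\lceil\ln H\rceil$ gives follower regret $O(\sqrt H\ln^2H)$. The improvement over rescaling can be large. Suppose that all $K$ actions have identical raw features, one has platform value $1$, and the rest have $0$. Every rescaling earns platform value $1/K$, while (4) earns at least $1-6W\eta$.

## 6 CONCLUSION

For LinUCB with its standard calibration, a correct representation of growing width constrains behavior, to first order, only through the sum of squared gaps. This determines the leader's optimal value and the width at which it can substitute its own objective for the follower's.

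The results are asymptotic and do not cover a fixed discount factor. The capacity depends on the radius (2) and would change under another calibration. We have not determined whether committed interfaces attain the sharp constant of Theorem 3.

## A TECHNICAL STATEMENTS, NOTATION, AND PROOF ROADMAP

Appendix B proves the capacity bound. Appendix C analyzes Algorithm 1, and Appendices D and E apply it. Appendix F treats committed interfaces without using Algorithm 1.

### A.1 Standard tools

We use two facts from Abbasi-Yadkori et al. (2011). Let $y_s\in\mathbb R^m$ be predictable with $\|y_s\|\le1$, let $\varepsilon'_s$ be conditionally centered and $\sigma$-sub-Gaussian, and put $N_t=\lambda I+\sum_{s<t}y_sy_s^\top$. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}y_s\varepsilon'_s\Big\|_{N_t^{-1}}^2\le\sigma^2\big(2\ln(1/\delta)+\ln\det(N_t/\lambda)\big).\tag{7}$$
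Deterministically,
$$\sum_{s<t}\ln\big(1+\|y_s\|_{N_s^{-1}}^2\big)=\ln\det(N_t/\lambda)\le m\ln\Big(1+\frac{t-1}{m\lambda}\Big).\tag{8}$$

Consequently, the event $\mathcal E_t=\{\|\widehat\psi_t-\psi^\star\|_{V_t}\le\beta_t\}$ fails with probability at most $\delta_0/(t(t+1))$. Define
$$\rho=\frac{\sqrt\lambda S}\alpha+\sigma\sqrt{2\ln H+d\ln\Big(1+\frac H{d\lambda}\Big)},\qquad G=\Big(1+\frac1\lambda\Big)d\ln\Big(1+\frac H{d\lambda}\Big).$$
Both $\rho^2$ and $G$ are $O(\ln H)$. Applying (7) and (8) to the first block shows that
$$\mathcal E=\{|\widehat\mu_t(a)-\mu_t(a)|\le\rho\,r_t(a)\text{ for all }t,a\}$$
has probability at least $1-1/H$. Since $x\le(1+1/\lambda)\ln(1+x)$ on $[0,1/\lambda]$, we also have $\sum_tr_t(a_t)^2\le G$.

Let $\zeta_t=\max_aq_t(a)-q_t(a_t)$. If $\tau_0=0$, then $\zeta_t=0$. Otherwise $\mathbb P(\zeta_t>x)\le Ke^{-x/\tau_t}$. In both cases,
$$\mathbb E\sum_t\zeta_t=O(\sqrt H),\qquad\mathbb E\sum_t\zeta_t^2=O(\ln H).\tag{9}$$

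### A.2 Two elementary lemmas

**Lemma 1 (A bonus acts as a subsidy).** *Let $b>0$, $r\ge0$, $0<\varrho\le\beta$ and $|e|\le\varrho r$. Then*
$$b-\frac{b\varrho^2}{\beta^2}\le e+\sqrt{b^2+\beta^2r^2}\le b+\frac{b\varrho^2}{2\beta^2}+\frac{\beta^2r^2}b.$$

*Proof.* Cauchy–Schwarz gives $\sqrt{b^2+\beta^2r^2}\ge b\sqrt{1-\varrho^2/\beta^2}+\varrho r$. The lower bound follows because $\sqrt{1-x}\ge1-x$ on $[0,1]$. For the upper bound, add
$$\sqrt{b^2+\beta^2r^2}\le b+\frac{\beta^2r^2}{2b}\qquad\text{and}\qquad\varrho r\le\frac{b\varrho^2}{2\beta^2}+\frac{\beta^2r^2}{2b}.\qquad\square$$

**Lemma 2 (Radius estimates).** *Under Assumption 2:*

1. *$L=\Theta(\ln H)$, $\ln H=o(\Gamma)$, and $D/H=O(e^{-L})$.*
2. *$\beta_t^2=(1+o(1))\sigma^2\Gamma$, uniformly for $t_1<t\le H$.*
3. *$\beta_t^2\ge\sigma^2D\ln(1+1/\lambda)$ and $\rho=o(\beta_t)$, uniformly for $t>t_0$.*
4. *$\sum_{t_0<t\le H}\beta_t^{-2}\le(1+o(1))H/(\sigma^2\Gamma)$.*

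*Proof.* Item 1 follows from $D\to\infty$, $D\le\sqrt H$ and $e^L=1+H/(D\lambda)$. It gives the upper bound in item 2. For the lower bound, $t>t_1$ implies $\ln(1+(t-1)/(D\lambda))\ge L-2\ln L$.

For $t>t_0$ we have $\beta_t^2\ge\sigma^2D\ln(1+\sqrt H/(D\lambda))$, which gives the first claim of item 3. This expression increases with $D$. Replacing $D$ by $\min(D,H^{1/4})$ shows that its ratio to $\ln H$ diverges, which gives the second claim.

For item 4, the rounds $t\le t_1$ contribute $O(H/(DL^2))=o(H/\Gamma)$ by item 3. Item 2 handles the rest. $\square$

## B PROOF OF THEOREM 1

Let $\ell_t=\|z_t\|_{V_t^{-1}}$ and $e_t=\langle\widehat\psi_t-\psi^\star,z_t\rangle$. On $\mathcal E_t$,
$$\max_a\mu_t(a)\le\max_aq_t(a)=\mu_t(a_t)+e_t+\beta_t\ell_t+\zeta_t.$$
Gaps never exceed $2S$, so in all cases
$$\Delta_t(a_t)\le\min(2S,\beta_H\ell_t)+|e_t|+\zeta_t+2S\,\mathbf 1\{\mathcal E_t^c\}.\tag{10}$$

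**Step 1: the bonus.** Put $x=\min(\ell_t^2,4S^2/\beta_H^2)$. Then $\ln(1+\ell_t^2)\ge x/(1+4S^2/\beta_H^2)$. By (8),
$$\sum_t\min(2S,\beta_H\ell_t)^2\le(\beta_H^2+4S^2)\Gamma.$$

**Step 2: the estimation error.** Let $F_t(\psi)=\lambda\|\psi\|^2+\sum_{s<t}(Y_s-\langle\psi,z_s\rangle)^2$, and set
$$\Phi_t=F_t(\psi^\star)-\min F_t=\|\widehat\psi_t-\psi^\star\|_{V_t}^2.$$
In round $t$, the value $F_t(\psi^\star)$ grows by $\varepsilon_t^2$, and the minimum grows by $(Y_t-\langle\widehat\psi_t,z_t\rangle)^2/(1+\ell_t^2)$. Hence
$$\Phi_{t+1}=\Phi_t+\varepsilon_t^2-\frac{(\varepsilon_t-e_t)^2}{1+\ell_t^2}.$$
The noise has conditional mean zero and conditional variance at most $\sigma^2$. Taking expectations, summing, and using $\Phi_{H+1}\ge0$ gives
$$\mathbb E\sum_t\frac{e_t^2}{1+\ell_t^2}\le\Phi_1+\sigma^2\,\mathbb E\sum_t\frac{\ell_t^2}{1+\ell_t^2}\le\frac{\lambda S^2}{\alpha^2}+\sigma^2\Gamma.$$
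Since $\ell_t^2\le1/\lambda$, we get $\mathbb E\sum_te_t^2=O(\Gamma)$.

**Step 3: conclusion.** Apply Minkowski's inequality to (10), using (9) and $\sum_t\mathbb P(\mathcal E_t^c)\le\delta_0$:
$$\Big(\mathbb E\sum_t\Delta_t(a_t)^2\Big)^{1/2}\le\sqrt{(\beta_H^2+4S^2)\Gamma}+O\big(\sqrt\Gamma+\sqrt{\ln H}\big).$$
This holds for every width, and both $\beta_H$ and $\Gamma$ increase with the width. Under Assumption 2, the right side is $(1+o(1))\sigma\Gamma$. At width $d$, it is $O(\ln H)$. $\square$

## C PROOF OF PROPOSITION 1

**Step 1: the scores.** Block inversion gives, for all $(p,g)$ and $(n_1,n_2)$,
$$(p,g)^\top V_t^{-1}(n_1,n_2)=p^\top A_t^{-1}n_1+(g-M_t^\top p)^\top Z_t^{-1}(n_2-M_t^\top n_1).$$
Take $(p,g)=z_t(a)$, so that $g-M_t^\top p=h_t(a)$. With $(n_1,n_2)=z_t(a)$, we obtain
$$\|z_t(a)\|^2_{V_t^{-1}}=r_t(a)^2+s_t(a)^2.$$
With $(n_1,n_2)=\sum_{s<t}z_sY_s$, the vector $Z_t^{-1}(n_2-M_t^\top n_1)$ is the padding block of $\widehat\psi_t$. It is orthogonal to $h_t(a)$, so $\langle\widehat\psi_t,z_t(a)\rangle=\widehat\mu_t(a)$. This proves (3).

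**Step 2: the size of $h_t$.** Write $p,h,r,s$ for the quantities of the action played in round $t$. The update multiplies $\det V_t$ by $1+r^2+s^2$ and $\det A_t$ by $1+r^2$. Since $\det V_t=\det A_t\det Z_t$, it multiplies $\det Z_t$ by at most $e^{s^2}$. Therefore
$$\ln\det(Z_t/\lambda)\le(1-\eta)\Gamma.$$
Also $Z_t\succeq\lambda I$, because $Z_t^{-1}$ is a principal block of $V_t^{-1}$. The second smallest eigenvalue of $Z_t$ is thus at most
$$\lambda\exp\Big(\frac{(1-\eta)DL}{k-1}\Big)\le\lambda e^{(1-\eta/2)L}$$
for large $H$. This eigenvalue bounds $\|\xi_t\|^2$. By Lemma 2, uniformly in $t$ and $a$,
$$\|h_t(a)\|^2\le\bar h^2=O\big(L^2e^{-L}e^{(1-\eta/2)L}\big)=o(1).$$

**Step 3: the size of $M_t$.** We have
$$C_{t+1}=A_tM_t+p(M_t^\top p+h)^\top=A_{t+1}M_t+ph^\top.$$
Hence $M_{t+1}=M_t+yh^\top$, where $y=A_{t+1}^{-1}p=A_t^{-1}p/(1+r^2)$. The sign rule gives $y^\top M_th\le0$, so
$$\|M_{t+1}\|_F^2\le\|M_t\|_F^2+\bar h^2\|y\|^2.$$
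By the Sherman–Morrison formula, $\|y\|^2\le\operatorname{tr}(A_t^{-1}-A_{t+1}^{-1})$. Summing from $M_1=0$ gives $\|M_t\|_F^2\le\bar h^2d/\lambda$. Therefore $\|g_t(a)\|\le\bar h(1+\sqrt{d/\lambda})=o(1)$, and (1) holds for large $H$. $\square$

## D PROOFS OF THEOREM 2 AND COROLLARY 1

### D.1 Proof of Theorem 2

Let $\bar\Delta=\mathcal C/\sqrt H$. Fix $\delta\in(0,1)$ small enough that $(\sqrt{1-\eta}+3\delta)^2<1-\eta/2$.

**Step 1: the requests.** Let $q_t^0=\widehat\mu_t+\beta_tr_t$ be the score under zero requests, and let $\widehat a_t$ maximize it. Call a round $t>t_1$ *exploratory* if $\beta_tr_t(\widehat a_t)>\delta\bar\Delta$. In every other round $t>t_1$, define the *price* $b_t>0$ by
$$\widehat\mu_t(a_t^\circ)+\sqrt{\beta_t^2r_t(a_t^\circ)^2+b_t^2}=q_t^0(\widehat a_t)+\delta\bar\Delta.\tag{11}$$
The leader *pays* by requesting $s_t(a_t^\circ)=b_t/\beta_t$. It does so unless $b_t>8\bar\Delta/\delta$, or unless paying would take the running sum of squared requests above $(1-\eta/2)\Gamma$. All other requests are zero.

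Each squared request is $O(\Gamma/H)$ by Lemma 2. Proposition 1 therefore applies.

**Step 2: prices track gaps.** Work on $\mathcal E$. By Lemmas 1 and 2, the left side of (11) is at least $\mu_t(a_t^\circ)+(1-o(1))b_t$. The right side is at most
$$\mu_t(\widehat a_t)+2\beta_tr_t(\widehat a_t)+\delta\bar\Delta\le\max_a\mu_t(a)+3\delta\bar\Delta.$$
Hence $b_t\le(1+o(1))(\Delta_t(a_t^\circ)+3\delta\bar\Delta)$. Sum over all rounds that have a price and use the triangle inequality in $\mathbb R^H$:
$$\sum_t\frac{b_t^2}{\beta_t^2}\le(1+o(1))\frac{(\sqrt{1-\eta}+3\delta)^2\,\mathcal C^2}{\sigma^2\Gamma}\le(1-\eta/2)\Gamma$$
for large $H$. So the running sum never prevents payment. The cap on $b_t$ can prevent payment only if $\Delta_t(a_t^\circ)>\bar\Delta/\delta$. By the hypothesis on the targets, this occurs in at most $\delta^2H$ rounds.

**Step 3: exploratory rounds are rare.** In an exploratory round the scores are $q_t^0$, so $\widehat a_t$ is played with probability at least $1/K$. The expected number of such rounds is therefore at most
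$$K\,\mathbb E\,\#\{t:\beta_tr_t(a_t)>\delta\bar\Delta\}\le\frac{K\beta_H^2G}{\delta^2\bar\Delta^2}=O(H/D).$$

**Step 4: payments succeed.** In a paid round, the target's score exceeds every other score by at least $\delta\bar\Delta$. A different action then has $\zeta_t\ge\delta\bar\Delta$. By (9), the expected number of these failures is $O(\sqrt H/\bar\Delta)=O(H/\Gamma)$.

Adding the first $t_1$ rounds and the event $\mathcal E^c$, the expected number of mismatches is at most $(\delta^2+o(1))H$. This holds for every small fixed $\delta$. Letting $\delta$ decrease to zero slowly enough with $H$ proves the theorem. $\square$

### D.2 Proof of Corollary 1

**Upper bound.** Let $\pi_t$ be the marginal law of $a_t$ under an interface. Theorem 1 gives $\sum_t\langle\pi_t,\Delta_t^2\rangle\le(1+o(1))\mathcal C^2$. Mix each $\pi_t$ with a reward-optimal action, giving that action weight $o(1)$. This changes $J$ by $o(1)$ and makes $(\pi_t)$ feasible for the linear relaxation of the knapsack problem.

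The feasible set is a product of simplices cut by one half-space. Its vertices lie on edges of the product, so some optimum randomizes in at most one round. Replacing that round by a reward-optimal action gives a feasible sequence and loses at most $W/H$.

**Lower bound.** Take an optimal sequence. Replace its actions by reward-optimal ones in the $\lceil\eta H\rceil$ rounds with the largest gaps. The squared gaps now sum to at most $(1-\eta)\mathcal C^2$, so Theorem 2 applies to the new sequence. The total loss in value is at most $W\eta+o(1)$, and $\eta>0$ is arbitrary. $\square$

## E PROOF OF THEOREM 3

**Part (a).** Let $\epsilon=(\kappa-1)/2$ and $\bar b=(1+\epsilon)w$. Run Algorithm 1 with zero requests for $t\le t_0$, and afterwards with
$$s_t(a)=b_t(a)/\beta_t,\qquad b_t(a)=w\big(\epsilon+c_t(a)\big)\in[\epsilon w,\bar b].$$
By (6) and Lemma 2,
$$\sum_t\max_as_t(a)^2\le(1+o(1))\frac{\bar b^2H}{\sigma^2\Gamma}=(1+o(1))\Big(\frac{\kappa+1}{2\kappa}\Big)^2\Gamma,$$
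and $s_t(a)^2=O(w^2/D)=O(DL^2/H)$. Since $\kappa>1$, Proposition 1 applies.

Work on $\mathcal E$, let $t>t_0$, and let $a_t^\star$ maximize $f_t$. Apply Lemma 1 with $\varrho=\rho$ to (3). Since $\mu_t+b_t=f_t+\epsilon w$, we get
$$q_t(a_t^\star)\ge f_t(a_t^\star)+\epsilon w-\frac{\bar b\rho^2}{\beta_t^2},$$
$$q_t(a_t)\le f_t(a_t)+\epsilon w+\frac{\bar b\rho^2}{2\beta_t^2}+\frac{\beta_t^2r_t(a_t)^2}{\epsilon w}.$$
Because $q_t(a_t^\star)\le q_t(a_t)+\zeta_t$, it follows that
$$f_t(a_t^\star)-f_t(a_t)\le\frac{3\bar b\rho^2}{2\beta_t^2}+\frac{\beta_t^2r_t(a_t)^2}{\epsilon w}+\zeta_t.\tag{12}$$

By (6) and Lemma 2,
$$\bar b\sum_{t>t_0}\beta_t^{-2}\le(1+o(1))\frac{\sqrt H}\sigma,\qquad\frac{\beta_H^2}w=(1+o(1))\kappa\sigma\sqrt H.$$
Also $\rho^2\sim\sigma^2(d+2)\ln H$ and $G\sim(1+1/\lambda)d\ln H$. The first $t_0$ rounds, the terms $\zeta_t$ and the event $\mathcal E^c$ together contribute $O(\sqrt H)$. Summing (12) gives
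$$\mathrm{Reg}^O\le(1+o(1))\Big[\frac32(d+2)+\frac{2\kappa}{\kappa-1}\Big(1+\frac1\lambda\Big)d\Big]\sigma\sqrt H\ln H.$$
The claim follows from $\frac32(d+2)\le\frac92d$.

**Part (b).** Put $\Delta=w(1+\kappa)/2\le2S$ and $\theta=(\Delta/2)\mathbf e_1$. In every round, action $1$ has raw feature $-\mathbf e_1$ and platform value $1$. All other actions have raw feature $\mathbf e_1$ and platform value $0$.

Action $1$ has gap $\Delta$. By Theorem 1, the expected fraction of rounds in which it is played is at most
$$(1+o(1))\frac{\mathcal C^2}{\Delta^2H}=\Big(\frac{2\kappa}{1+\kappa}\Big)^2+o(1)\le\kappa+o(1).$$
Every other round has Oracle regret $w-\Delta=w(1-\kappa)/2$. $\square$

## F COMMITTED INTERFACES

### F.1 A second decomposition

For (4) and (5), every padding vector is a nonnegative multiple of a basis vector, so $B_t$ is diagonal. We now eliminate the padding block first. Define
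$$T_t=A_t-C_tB_t^{-1}C_t^\top,\qquad\widetilde p_t(a)=p_t(a)-C_tB_t^{-1}g_t(a),$$
$$\widetilde r_t(a)=\|\widetilde p_t(a)\|_{T_t^{-1}},\qquad j_t(a)=\|g_t(a)\|_{B_t^{-1}}.$$
Write
$$V_t(\widehat\psi_t-\psi^\star)=\sum_{s<t}z_s\varepsilon_s-\lambda\psi^\star=(n_{1,t},n_{2,t}),\qquad\widetilde n_t=n_{1,t}-C_tB_t^{-1}n_{2,t}.$$
The padding block of $\psi^\star$ is zero, so $n_{2,t}=\sum_{s<t}g_s(a_s)\varepsilon_s$. Block inversion gives
$$q_t(a)=\mu_t(a)+g_t(a)^\top B_t^{-1}n_{2,t}+\widetilde p_t(a)^\top T_t^{-1}\widetilde n_t+\beta_t\sqrt{j_t(a)^2+\widetilde r_t(a)^2},\tag{13}$$
$$\|\widehat\psi_t-\psi^\star\|_{V_t}^2=\|n_{2,t}\|_{B_t^{-1}}^2+\|\widetilde n_t\|_{T_t^{-1}}^2.\tag{14}$$

Write $j,\widetilde r$ for the values at the played action. Since $\det V_t=\det B_t\det T_t$, each round increases $\ln\det T_t$ by
$$\ln\frac{1+j^2+\widetilde r^2}{1+j^2}\ge\frac{\widetilde r^2}{1+j^2+\widetilde r^2}.$$
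When $\|z_t\|\le1$, which we verify below, the last denominator is at most $1+1/\lambda$. Since $T_t\preceq A_t$, (8) gives
$$\sum_t\widetilde r_t(a_t)^2\le G.\tag{15}$$

### F.2 Proof of Theorem 4(a)

By (6), $wH=\Theta(D\sqrt H\ln H)$. Terms of order $\sqrt H\ln H$ are therefore $o(wH)$.

**Step 1: feasibility.** In (4) we have $nj_0^2\le\eta^2DL/k\le L/2$ for large $H$, and $j_0^2=O(Le^{-L})$. Thus $\|g_t(a)\|^2=O(Le^{-L/2})=o(1)$.

**Step 2: the subsidies.** Let $t=t_1+nk+i$. Summing the geometric series of earlier uses of coordinate $i$ gives
$$\lambda(1+j_0^2)^n\le(B_t)_{ii}\le(1+\eta)^2\lambda(1+j_0^2)^n.$$
Hence $j_t(a)=\chi_tj_0(1+\eta c_t(a))$, where $\chi_t\in[(1+\eta)^{-1},1]$ does not depend on $a$. By Lemma 2 and (6),
$$\beta_tj_0=(1+o(1))\eta\kappa w=(1+o(1))w/\eta.$$
The subsidy $b_t(a)=\beta_tj_t(a)$ therefore has the form
$$b_t(a)=\chi_t'\Big(\frac w\eta+wc_t(a)\Big),\qquad1-\eta-o(1)\le\chi_t'\le1+o(1),$$
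with $\chi'_t$ independent of $a$. In particular, $w/(2\eta)\le b_t(a)\le(\frac54+o(1))w/\eta$.

**Step 3: the estimation error.** We have
$$\ln\det(V_t/\lambda)\le\ln\det(A_t/\lambda)+\sum_sj_s(a_s)^2\le O(\ln H)+(1+\eta)^2\eta^2\Gamma.$$
Since $(1+\eta)^2<2$, inequality (7) shows that for large $H$, with probability at least $1-1/H$, the left side of (14) is at most $\widetilde\rho^{\,2}:=2\eta^2\sigma^2\Gamma$ for all $t$. The complementary event contributes $O(1)$ to the regret. Work on this event in the rest of Step 3 and in Step 4.

Put $\nu_t=(n_{2,t})_i/\sqrt{(B_t)_{ii}}$. The second term of (13) equals $j_t(a)\nu_t$. The third is at most $\widetilde\rho\,\widetilde r_t(a)$ in absolute value.

Within a cycle of $k$ rounds, each coordinate is unchanged until its turn. The sum of $\nu_t^2$ over a cycle is therefore at most the value of $\|n_2\|^2_{B^{-1}}$ at the start of the cycle. This is zero for the first cycle and at most $\widetilde\rho^{\,2}$ for the others. By Cauchy–Schwarz,
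$$\sum_{t>t_1}|\nu_t|\le H\widetilde\rho/\sqrt k.$$

**Step 4: rounds after $t_1$.** Here $\widetilde\rho^{\,2}/\beta_t^2=2\eta^2+o(1)<1$. Apply Lemma 1 to (13), as in the derivation of (12). Two additional errors arise. Differences of $b_t$ match differences of $wc_t$ up to $(\eta+o(1))w$, and differences of $j_t\nu_t$ are at most $\eta j_0|\nu_t|$. Thus
$$f_t(a_t^\star)-f_t(a_t)\le\Big(\eta+\frac32\cdot\frac5{4\eta}\cdot2\eta^2+o(1)\Big)w+\frac{2\eta\beta_H^2}w\,\widetilde r_t(a_t)^2+\eta j_0|\nu_t|+\zeta_t.$$
The first term is $(4.75\eta+o(1))w$. By (15), the second sums to $O(\sqrt H\ln H)$. Since $j_0\widetilde\rho=O(w)$, the third sums to $O(wH/\sqrt k)$. The fourth is controlled by (9). These rounds contribute at most $(4.75\eta+o(1))wH$.

**Step 5: rounds up to $t_1$.** The padding is zero in these rounds. On $\mathcal E_t$, the Oracle regret of round $t$ is at most
$$w+\Delta_t(a_t)\le w+2\beta_tr_t(a_t)+\zeta_t.$$
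The expected total is at most
$$wt_1+2\beta_H\sqrt{HG}+O(\sqrt H)=o(wH)+O(\sqrt{DH}\ln H)=o(wH).$$
Hence $\mathrm{Reg}^O\le5\eta wH$ for large $H$. $\square$

### F.3 Proof of Theorem 4(b)

For $t\le H\le D$, the quantity $D\ln(1+(t-1)/(D\lambda))$ lies between $(t-1)\ln(1+1/\lambda)$ and $(t-1)/\lambda$. So (2) satisfies $\beta_t=\Theta(\sqrt t)$. For any such radius, $\|g_t(a)\|=\alpha\sqrt{1-\alpha^2}+o(1)$, so the interface is reward-preserving for large $H$.

Each coordinate is unused when it is offered. Hence $\widetilde p_t(a)=p_t(a)$, the second term of (13) vanishes, and for $t>t_0$,
$$\beta_tj_t(a)=\beta_t\bar j+wc_t(a),\qquad\bar j=\alpha\sqrt{(1-\alpha^2)/\lambda}.$$
Write $p_s,j_s$ for the values at the played actions. Direct substitution gives
$$T_t=\lambda I+\sum_{s<t}\frac{p_sp_s^\top}{1+j_s^2},\qquad\widetilde n_t=\sum_{s<t}\frac{p_s\varepsilon_s}{1+j_s^2}-\frac{\lambda\theta}\alpha.$$
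Apply (7) with $y_s=p_s/\sqrt{1+j_s^2}$ and $\varepsilon_s'=\varepsilon_s/\sqrt{1+j_s^2}$. With probability at least $1-1/H$, we have $\|\widetilde n_t\|_{T_t^{-1}}\le\rho$ for all $t$.

For $t>t_0$ and large $H$, we have $\rho\le\beta_t$, and the subsidies lie in $[\beta_t\bar j,2\beta_t\bar j]$. On the event above, Lemma 1 gives
$$f_t(a_t^\star)-f_t(a_t)\le\frac{3\bar j\rho^2}{\beta_t}+\frac{\beta_t}{\bar j}\,\widetilde r_t(a_t)^2+\zeta_t.$$
By (9) and (15), the expected sum is $O((\rho^2+G)\sqrt H)=O(\sqrt H\ln H)$. The first $t_0$ rounds and the failure event add $O(\sqrt H)$. $\square$

### F.4 Proof of Corollary 2

Let $R$ be the follower's expected regret under (4). By Theorem 1 and Cauchy–Schwarz,
$$R\le(1+o(1))\mathcal C\sqrt H=O(D\sqrt H\ln H)=o(H).$$
Set $w=\eta^2\mathcal C/\sqrt H$. Then $w\to0$ and (6) holds with $\kappa=\eta^{-2}$, so Theorem 4(a) applies.

Let $(a_t')$ be any action process with expected follower regret $R'=o(D\sqrt H\ln H)=o(wH)$. By Theorem 1, this includes the process induced by every rescaling, uniformly in $v$. The per-round Oracle regrets are nonnegative and $\omega_t\le W/H$, so
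$$\mathbb E\sum_t\omega_t\big[f_t(a_t')-f_t(a_t)\big]\le\frac WH\,\mathrm{Reg}^O\le5W\eta w.$$
Divide by $w$ and use $\mu_t(a_t)-\mu_t(a_t')\le\Delta_t(a_t')$:
$$\mathbb E\sum_t\omega_t\big[c_t(a_t')-c_t(a_t)\big]\le5W\eta+\frac{WR'}{wH}=5W\eta+o(1).$$
Finally,
$$\mathbb E\sum_t\omega_t\big[\mu_t(a_t')-\mu_t(a_t)\big]\le\frac{WR}H=o(1).$$
Adding the last two inequalities proves the claim for large $H$. $\square$
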